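# Optimal finite state filtering of mixing models using positive dilations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grid based filters usually gain accuracy through signed correction terms, after which they are no longer filters of a Markov chain. We show that, when size is measured by the number of states, Markov chains can do almost as well as any linear scheme. We consider stationary hidden Markov models whose joint transition and observation densities are bounded above and below and form a relatively compact set in $L^2$. Observations may depend on two consecutive hidden states, both in the model and in its approximations.

The accuracy of any $r$-dimensional approximation space is matched, within a factor $1+\eta$ and uniformly in time, by a linear read-out of the filter of a chain with $(1+\eta)r+O_\eta(1)$ states. For each model, the best relative entropy rate achievable with $N$ states has the same polynomial exponent as the sum of the squared past–future canonical correlations beyond the $N$-th. On a finite alphabet, the order of the model is at most its Hankel rank times a constant depending only on the density bounds and the alphabet size. The main tool is a dilation of signed matrices into positive ones, based on Kashin subspaces.

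**Key words:** Nonlinear filtering, quantization, hidden Markov model, positive realization, Hankel singular values, Kashin subspaces.

## 1 Introduction

The conditional law of a Markov signal given noisy observations is in general infinite dimensional. When the signal takes $N$ values, it is obtained from a product of nonnegative $N\times N$ matrices. It is therefore natural to ask how well a given filter can be reproduced by the filter of a chain with $N$ states.

Two kinds of approximation are in use. The first replaces the signal by a finite chain, so that the result is again a probabilistic model. The quantization filter of Pagès and Pham [18] is of this kind. Its error at a fixed horizon is $O(N^{-1/d})$ in dimension $d$; see also [19, 13]. The second kind gives up the Markov structure. Sellami [22] reached the rate $N^{-2/d}$ by propagating gradients with signed weights. Gaussian expansions [2] and Fourier recursions [9] give time-uniform bounds for smooth models. These results do not determine the best accuracy of a finite chain for a given model, nor whether signed weights are needed.

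In system theory this is the approximate realization problem. Finesso, Grassi and Spreij [4, Problem 3.2] formulate it as the minimization of the relative entropy rate over hidden Markov models of size $N$. Hankel singular values give lower bounds in a Hankel norm [15]. Balanced truncation gives upper bounds [14], but its reduced models may have negative weights, as do the filters of [23]. Exact realizations are characterized by invariant polyhedral cones [7, 1, 24], whose size is not controlled by the Hankel rank in general, although it is for generic parameters [8]. We know of no earlier upper bound on the error of the best *positive* model in terms of singular values.

We answer these questions under a strong mixing assumption **H1** and a compactness assumption **H2**.

- *Filter density.* Let $e_N$ be the best time-uniform error of an $N$-state filter with a linear read-out. Let $d_N$ be the Karhunen–Loève error of the stationary filter density. Then $d_N\le e_N$, and $e_N\le(1+\eta)d_r$ whenever $N\ge(1+\eta)r+C_\eta$. In particular $e_N\sim d_N$ if $d_N$ is regularly varying (Theorem 4.1, Corollary 4.1).
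- *Likelihood.* The number of states needed for a given relative entropy rate is determined by the Hankel singular values, up to a logarithmic factor and an arbitrarily small power of the accuracy (Theorem 5.1).
- *Test functions.* Suppose a linear scheme of size $r$ computes the unnormalized filter with relative error $\varepsilon$ over a logarithmic horizon. Then a chain with $C_\eta r\log(1/\varepsilon)$ states has error $O(\varepsilon^{1-\eta})$ at all times (Theorem 5.2).
- *Exact realization.* On a finite alphabet, the order is at most linear in the Hankel rank, with a constant depending only on the mixing bound and the alphabet size (Theorem 5.3).

The construction starts from a fixed coarse quantization. The remainder is small in Hilbert–Schmidt norm, and we spread it evenly over additional states, where it cannot destroy positivity. The spreading creates errors, but they stay in a subspace which is never observed. Its ingredients are known: Kashin's theorem [12], the flat representations that it provides [17], its tensorization (see [10]), and triangular dilations in the sense of Sarason [21]. To our knowledge their use for positive realization is new.

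Our bounds count states and not operations. The matrices depend on the observation in a general way, so they form an off-line table only for finite alphabets. The read-out may be signed. The unbounded Gaussian signals tested in [22] do not satisfy **H1**.

Section 2 contains preliminaries and Section 3 the dilation. Section 4 treats the filter density. Section 5 treats the likelihood, test functions and exact realization. Examples are given in Section 6.

**Notations.** The norm and inner product of an $L^2$ space are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\mathrm P_W$ is the orthogonal projection on $W$. For a Hilbert–Schmidt operator $S$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, we put $\tau_r(S)=(\sum_{j>r}\sigma_j^2)^{1/2}$. This is the distance in $\|\cdot\|_{HS}$ from $S$ to the operators of rank at most $r$. Until Section 6, $C$ depends only on the constant $\kappa$ of **H1**. The constant $C_\eta$ may also depend on $\eta$ and on the function $K(\cdot)$ of Section 2.3.

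## 2 Preliminaries

### 2.1 Filtering schemes

Let $(E,\mu)$ and $(\mathcal Y,\nu)$ be standard Borel probability spaces. Let $(X_k,Y_k)_{k\in\mathbb Z}$ be stationary, with $X_0\sim\mu$ and
$$\mathbb P\big(X_k\in dx',\,Y_k\in dy\mid X_j,Y_j,\ j<k\big)=m_y(X_{k-1},x')\,\mu(dx')\,\nu(dy).$$
Except in Section 6.2, we assume:

**H1** *There is $\kappa\ge1$ such that $\kappa^{-1}\le m_y(x,x')\le\kappa$ for all $x,x',y$.*

**H2** *The set $\{m_y: y\in\mathcal Y\}$ is relatively compact in $L^2(\mu\otimes\mu)$.*

**Example 2.1** (a) If $\mathcal Y$ is finite, **H2** always holds.

(b) Let $E$ be compact metric and $m_y(x,x')=p(x,x')g(x',y)$. Both assumptions hold if $p$ is continuous and positive, and the functions $g(\cdot,y)$ are equicontinuous and uniformly bounded above and below.

(c) Let $(\xi_t)$ be a stationary Markov process on a compact metric space. Suppose its transition density $p$ over time $1/2$, with respect to its stationary law $\mu$, is continuous and positive. Let it be observed at integer times through *any* likelihood $g$, taken with respect to the law $\nu$ of $Y_0$. Put $X_k=\xi_{k+1/2}$. Then $m_y(x,x')=\int p(x,z)g(z,y)p(z,x')\mu(dz)$ satisfies **H1** and **H2**. This includes Gaussian and stochastic volatility observations of elliptic diffusions on compact connected manifolds.

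On $\mathbb H=L^2(\mu)$ define $T_ya(x')=\int a(x)m_y(x,x')\mu(dx)$. For a word $w=y_1\cdots y_n$, possibly empty, put
$$T_w=T_{y_n}\cdots T_{y_1},\quad \ell(w)=\mu(T_w1),\quad \bar T_w=\frac{T_w}{\ell(w)},\quad a_w=\bar T_w1,\quad b_w=\bar T_w^*1 .$$
Thus $\ell$ is the likelihood and $a_w$ is the filter density. The unnormalized and normalized filters are $\pi_wf=\langle T_w1,f\rangle$ and $\Pi_wf=\langle a_w,f\rangle$. An index $n$ in place of $w$ refers to the first $n$ observations. We write $\mathbb E_k$ for integration of a word $v$ of length $k$ against $\ell(v)\nu^{\otimes k}(dv)$.

For nonempty $w$, the kernel of $T_w$ changes by a factor at most $\kappa^2$ when one variable changes. Hence, for all words,
$$\kappa^{-2}\le a_w,b_w\le\kappa^2,\qquad \|\bar T_w\|\le\kappa^4,\qquad \frac{\ell(uv)}{\ell(u)\ell(v)}=\langle a_u,b_v\rangle\in[\kappa^{-2},\kappa^2].\tag{2.1}$$
In particular $\|a_w\|,\|b_w\|\le\kappa$.

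A *linear scheme of size $r$* approximates $\pi_nf$ by
$$\tilde\pi_nf=\tilde\mu\, M_1(y_1)\cdots M_n(y_n)\tilde f_n ,$$
where the $M_k$ are measurable real $r\times r$ matrices and $\tilde\mu,\tilde f_n$ are deterministic vectors. For example, when the likelihood does not involve past observations, the one step scheme of [22] on $N$ points is a linear scheme of size $(d+2)N$.

A *Markov scheme of size $N$* consists of a probability vector $\hat\mu$ and measurable nonnegative $N\times N$ matrices $M(y)$ such that $\int M(y)\nu(dy)$ is stochastic. This is a hidden Markov model with $N$ states. With $M(w)=M(y_1)\cdots M(y_n)$, its likelihood and its filter are
$$\hat\ell(w)=\hat\mu M(w)\mathbf 1,\qquad \hat\Pi_w=\hat\mu M(w)/\hat\ell(w).$$
We set $\hat\Pi_w=\hat\mu$ if $\hat\ell(w)=0$.

### 2.2 Background on forgetting and singular values

Put $\rho=1-1/(4\kappa^2)$ and $\mathcal D=\{a\in\mathbb H:\mu(a)=1,\ \mu(a^-)\le1/(2\kappa^2)\}$. By **H1**,
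$$1/(2\kappa)\le T_ya\le2\kappa\qquad(a\in\mathcal D).\tag{2.2}$$
So for nonempty $w$, the function $\Phi_w(a)=T_wa/\mu(T_wa)$ is a probability density bounded by $4\kappa^2$. The next lemma is a version of the usual forgetting estimate [3, 16].

**Lemma 2.1** *For $a,a'\in\mathcal D$ and $w=y_1\cdots y_n$ with $n\ge1$,*
$$\|\Phi_w(a)-\Phi_w(a')\|\le C(1-\kappa^{-2})^{\max(n-2,0)}\,\|T_{y_1}(a-a')\| .$$
*In particular, the left side is at most $C\rho^n\|T_{y_1}(a-a')\|$, and at most $C\rho^n$.*

**Proof.** Let $\Delta=\|T_{y_1}(a-a')\|$, $a'_k=\Phi_{y_1\cdots y_k}(a')$ and $t_k=T_{y_1\cdots y_k}a/T_{y_1\cdots y_k}a'$. By (2.2), $\Delta\le2\kappa$, $t_1\ge1/(4\kappa^2)$ and $\|t_1-1\|\le2\kappa\Delta$.

Each value of $t_{k+1}$ is an average of $t_k$ under a probability density lying between $\kappa^{-2}a'_k$ and $\kappa^2a'_k$. Therefore $t_k\ge1/(4\kappa^2)$ for all $k$, $\|t_2-1\|_\infty\le C\Delta$, and $\operatorname{osc}t_{k+1}\le(1-\kappa^{-2})\operatorname{osc}t_k$. The result follows from
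$$\Phi_w(a)-\Phi_w(a')=a'_n\,\frac{t_n-\mu(a'_nt_n)}{\mu(a'_nt_n)}.\qquad\square$$

Only the bounds in **H1** were used. The lemma thus applies to the adjoint kernels, and to kernels with such bounds on any probability space.

Let $L^2_-$ and $L^2_+$ be the $L^2$ spaces of $(Y_k)_{k\le0}$ and $(Y_k)_{k\ge1}$. Define $A:\mathbb H\to L^2_-$ and $B:\mathbb H\to L^2_+$ by
$$Af=\mathbb E[f(X_0)\mid Y_k,\ k\le0],\qquad Bf=\mathbb E[f(X_0)\mid Y_k,\ k\ge1].$$
Define $A_n,B_n$ in the same way with only the $n$ nearest observations. Their kernels are $a_w$ and $b_w$. Lemma 2.1 and Jensen's inequality give
$$\|A-A_n\|_{HS}+\|B-B_n\|_{HS}\le C\rho^n,\qquad \mathbb E_n[a_v\otimes a_v]=A_n^*A_n\le A^*A.\tag{2.3}$$
Our results are stated in terms of
$$d_r=\tau_r(A),\qquad h_r=\tau_r(AB^*).$$
The first is the error of the rank $r$ uncentered Karhunen–Loève expansion of the stationary filter density. For the second, note that past and future are independent given $X_0$. So $AB^*$ is the conditional expectation from $L^2_+$ to $L^2_-$, which is the normalized *Hankel operator* of $Y$. Its singular values are the past–future canonical correlations. They depend only on the law of the observations.

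### 2.3 Generic projection scheme

Take a partition of $E$ into cells $\mathbf C_1,\dots,\mathbf C_K$ of positive measure, and let $V_0$ be the span of their indicators. The marginal quantization of the model is $T_y^0=\mathrm P_{V_0}T_y\mathrm P_{V_0}$. Its kernel again lies in $[\kappa^{-1},\kappa]$. We call the partition a *$\delta$-quantization* if
$$\sup_y\|T_y-T_y^0\|_{HS}\le\delta .$$
Such partitions exist for every $\delta>0$. Indeed, conditional expectations along a generating sequence of finite partitions converge uniformly on compact subsets of $L^2$, and **H2** applies. Let $K(\delta)$ be the least possible number of cells.

Given a $\delta$-quantization and a finite dimensional space $V\supset V_0$, put
$$\mathrm Q=\mathrm{Id}-\mathrm P_V,\qquad \hat T_y=\mathrm P_VT_y|_V,\qquad \hat T_w=\hat T_{y_n}\cdots\hat T_{y_1}.$$
Since $\mathrm QT^0_y=T^0_y\mathrm Q=0$, we have
$$\|\mathrm QT_y\|\le\delta,\qquad\|T_y\mathrm Q\|\le\delta.\tag{2.4}$$

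**Lemma 2.2** *Let $\delta\le1/(8\kappa^4)$. For every word $w$ we have $\mu(\hat T_w1)>0$, and $\hat a_w=\hat T_w1/\mu(\hat T_w1)$ satisfies*
$$\hat a_w\in\mathcal D,\qquad\|\hat a_w\|\le2\kappa,\qquad\hat a_{wy}=\mathrm P_V\Phi_y(\hat a_w).$$

**Proof.** We use induction, noting that $\mathrm P_V$ preserves integrals because $1\in V$. The density $\tilde a=\Phi_y(\hat a_w)$ is bounded by $4\kappa^2$, so $\|\tilde a\|\le2\kappa$. By (2.2) and (2.4), $\|\mathrm Q\tilde a\|\le4\kappa^2\delta\le1/(2\kappa^2)$. The negative part of $\mathrm P_V\tilde a$ is at most $|\mathrm Q\tilde a|$, so $\mathrm P_V\tilde a\in\mathcal D$. □

## 3 Positive dilation scheme

The main result of this section is that the signed scheme $\hat T$ can be run *exactly* by a Markov chain of almost the same size.

**Theorem 3.1** *For $\eta\in(0,1]$ there is $\delta_0(\kappa,\eta)\in(0,1/(8\kappa^4)]$ with the following property. Take a $\delta$-quantization with $K$ cells and $\delta\le\delta_0$, and a finite dimensional $V\supset V_0$. Then there is a Markov scheme with positive entries, of size at most $(1+\eta)\dim V+3K+3$, such that:*

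*(i) $\hat\ell(w)=\mu(\hat T_w1)$ and $\hat a_w=\sum_i\hat\Pi_w(i)\phi_i$ for all $w$, with fixed $\phi_i\in V$;*

*(ii) for each bounded $f$ there is a vector $\hat f$ with $\|\hat f\|_\infty\le8\kappa^2\|f\|_\infty$ and $\hat\Pi_w\hat f=\langle\hat a_w,f\rangle$ for all $w$;*

*(iii) $\|\hat a_{uv}-\hat a_v\|\le C\rho^{|v|}$ for all words $u,v$.*

### 3.1 Flat representatives

We use the volume ratio form of Kashin's theorem, due to Szarek and Tomczak-Jaegermann [20, Theorem 6.1]:

*There is an absolute constant $c$ with the following property. Let a symmetric convex body $\mathcal K\subset\mathbb R^n$ contain the Euclidean unit ball $\mathcal B$, with $\operatorname{vol}\mathcal K\le v^n\operatorname{vol}\mathcal B$. For $1\le k<n$, a uniformly random subspace $G$ of codimension $k$ satisfies $\mathcal K\cap G\subset(cv)^{n/k}\mathcal B$ with probability greater than $1/2$.*

Below, a finite set $I$ carries the uniform probability. Norms and kernels on $I$ refer to this measure.

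**Lemma 3.1** *For $\eta\in(0,1]$ there is $\Lambda=\Lambda(\eta)\ge1$ with the following property. For each $q\ge1$ there are a set $I$ with $|I|\le(1+\eta)q+3$ and an orthogonal decomposition*
$$L^2(I)=\mathbb R1\oplus Z\oplus U\oplus U',\qquad\dim Z=q,$$
*such that $\|\zeta\|_2\le\Lambda\|\zeta\|_1$ on both $F=\mathbb R1\oplus Z\oplus U$ and $F'=\mathbb R1\oplus Z\oplus U'$.*

**Proof.** Let $k=\lceil\eta q/2\rceil$ and $n=|I|=q+2k+1$. The body $\mathcal K=\{\zeta\perp1:\|\zeta\|_1\le1\}$ contains the unit ball $\mathcal B$ of $1^\perp$.

For the Euclidean structure of $L^2(I)$, the unit ball of $L^1(I)$ has volume $(2\sqrt n)^n/n!\le(2e/\sqrt n)^n$. It contains the double cone over $\mathcal K$ with vertices $\pm1$, whose volume is $\frac2n\operatorname{vol}\mathcal K$. Also $\mathcal B$ contains a cube of side $2/\sqrt n$. Hence
$$\operatorname{vol}\mathcal K/\operatorname{vol}\mathcal B\le\sqrt n\,e^n\le e^{3(n-1)}.$$

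Apply a random rotation to an orthogonal decomposition $1^\perp=Z\oplus U\oplus U'$ with dimensions $q,k,k$. Both $Z\oplus U$ and $Z\oplus U'$ are uniform subspaces of codimension $k$, and $(n-1)/k\le2+2/\eta$. With positive probability, $\|\cdot\|_2\le\Lambda_0(\eta)\|\cdot\|_1$ on both.

Finally, if $\zeta=t1+\zeta_0$ with $\zeta_0\perp1$, then $|t|\le\|\zeta\|_1$ and $\|\zeta_0\|_1\le2\|\zeta\|_1$. So we may take $\Lambda=1+2\Lambda_0$. □

**Lemma 3.2** *In the setting of Lemma 3.1:*

*(i) each $z\in Z$ has representatives $z^\sharp\in z+U$ and $z^\flat\in z+U'$ with sup norm at most $\Lambda\|z\|$;*

*(ii) for each operator $D$ on $Z$ there is an operator $D^\sharp$ on $L^2(I)$, with kernel bounded by $\Lambda^2\|D\|_{HS}$, such that $D^\sharp\zeta\in D\mathrm P_Z\zeta+U$ for all $\zeta\in F$.*

*These choices can be made measurably.*

**Proof.** (i) The functional $\langle z,\cdot\rangle$ has norm at most $\Lambda\|z\|$ on $(F',\|\cdot\|_1)$. A Hahn–Banach extension to $L^1(I)$ is represented by a vector $z^\sharp$ with the required bound, and $z^\sharp-z\in F'^\perp=U$. Using $F$ instead gives $z^\flat$.

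(ii) Let $G\in F\otimes F'$. Apply Lemma 3.1 in $j$, then Minkowski's inequality, then Lemma 3.1 in $i$:
$$\mathbb E_i\mathbb E_j|G(i,j)|\ge\Lambda^{-1}\mathbb E_i\big(\mathbb E_jG(i,j)^2\big)^{1/2}\ge\Lambda^{-1}\big(\mathbb E_j(\mathbb E_i|G(i,j)|)^2\big)^{1/2}\ge\Lambda^{-2}\|G\|_2 .$$
So pairing with the kernel of $D\mathrm P_Z$ has norm at most $\Lambda^2\|D\|_{HS}$ on $(F\otimes F',\|\cdot\|_1)$. Extend it to $L^1(I\times I)$ with the same norm, and let $D^\sharp$ have the resulting kernel. Then $\langle D^\sharp\zeta-D\mathrm P_Z\zeta,\zeta'\rangle=0$ for $\zeta\in F$ and $\zeta'\in F'$, which is the claim.

In both cases, taking the admissible solution of least Euclidean norm gives a Borel choice. □

### 3.2 Definition of the scheme

**Proof of Theorem 3.1.** Put $\theta=1/(16\kappa^2\Lambda^2)$ and $\delta_0=\theta^3$. On $V$ we have $\hat T_y=T_y^0+E_y$ with $\|E_y\|_{HS}\le\delta$. Apply Lemma 3.1 with $q=K+\dim V$, and identify $Z$ isometrically with $V_0\times V$.

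*Step 1: separating the coarse part.* For $c\in V_0$ and $\xi=(\xi_1,\xi_2)\in Z$, consider the update
$$c'=T_y^0c+\theta T^0_y\xi_2,\qquad \xi_1'=\theta T^0_yc+\theta^2T^0_y\xi_2,\qquad\xi_2'=\theta^{-2}E_y\xi_1+E_y\xi_2,\tag{3.1}$$
started from $c=1$ and $\xi^0=(\theta1,0)$. The relation $\xi_1=\theta c$ is preserved, and it gives $c'+\theta\xi_2'=\hat T_y(c+\theta\xi_2)$. After reading $w$ we therefore have $c+\theta\xi_2=\hat T_w1$.

Let $c_i$ be the value of $c$ on $\mathbf C_i$. Then (3.1) has the form
$$c'=T^0_yc+\sum_j\langle r_j,\xi\rangle1_{\mathbf C_j},\qquad\xi'=\sum_i\mu(\mathbf C_i)c_i\gamma_i+D\xi,$$
where $r_j,\gamma_i\in Z$ and $D$ depend on $y$. The kernel of $T^0_y$ is at most $\kappa$, so
$$\|r_j\|,\|\gamma_i\|\le\theta\kappa,\qquad\|D\|_{HS}\le\theta^2\kappa+\theta^{-2}\delta+\delta\le3\theta\kappa .$$

*Step 2: dilation.* The state space is $S=\{1,\dots,K\}\sqcup I$, which has the announced size. A function on $S$ is a pair $s=(\alpha,\zeta)\in V_0\times L^2(I)$. We decode it by
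$$c=\alpha+\langle\zeta,1\rangle1,\qquad\xi=\mathrm P_Z\zeta,\qquad\Psi s=c+\theta\xi_2 .$$
Define the linear map $\mathsf T_ys=(\alpha',\zeta')$ by
$$\begin{cases}\alpha'=T_y^0c-\dfrac{\mu(c)}{2\kappa}1+\displaystyle\sum_j\langle r_j^\flat,\zeta\rangle1_{\mathbf C_j},\\[3mm] \zeta'=\dfrac{\mu(c)}{2\kappa}1+\displaystyle\sum_i\mu(\mathbf C_i)c_i\gamma_i^\sharp+D^\sharp\zeta .\end{cases}\tag{3.2}$$
Suppose that $\zeta\in F$. Since $U'\perp F$, we have $\langle r_j^\flat,\zeta\rangle=\langle r_j,\xi\rangle$. By Lemma 3.2, $\zeta'\in\frac{\mu(c)}{2\kappa}1+\xi'+U\subset F$. Thus $(\alpha',\zeta')$ decodes to the pair $(c',\xi')$ of (3.1).

Take $s_0=(\frac121,\ \frac121+(\xi^0)^\sharp)$, which is positive because $\Lambda\theta<1/2$. By induction,
$$\Psi\mathsf T_ws_0=\hat T_w1\qquad\text{for every }w.\tag{3.3}$$

*Step 3: positivity.* Let $\omega$ be the probability on $S$ with mass $\mu(\mathbf C_i)/2$ at each cell and $1/(2|I|)$ at each point of $I$. Take any $s\ge0$, with no condition that $\zeta\in F$. Then $c\ge0$ and $\|\zeta\|_1\le\mu(c)=2\omega(s)$.

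In each line of (3.2), the terms carrying $\flat$ or $\sharp$ have total sup norm at most
$$4\Lambda^2\theta\kappa\,\mu(c)=\mu(c)/(4\kappa).$$
Since $\mu(c)/\kappa\le T_y^0c\le\kappa\mu(c)$, all coordinates of $\mathsf T_ys$ lie between $\mu(c)/(4\kappa)$ and $\kappa\mu(c)$. So the kernel $\mathsf m_y$ of $\mathsf T_y$ with respect to $\omega$ satisfies
$$1/(2\kappa)\le\mathsf m_y\le2\kappa.\tag{3.4}$$

For bounded $f$, let $\lambda_f=\big(\mathrm P_{V_0}f,\ \mu(f)1+\theta(0,\mathrm P_Vf)^\flat\big)$. Then
$$\langle\Psi s,f\rangle=2\omega(\lambda_fs)\ \text{ if }\zeta\in F,\qquad\|\lambda_f\|_\infty\le2\|f\|_\infty,\qquad\lambda_1\ge1/2.\tag{3.5}$$
Put $\bar s_w=\mathsf T_ws_0/\omega(\mathsf T_ws_0)$. Then $\hat a_w=\Psi\bar s_w/(2\omega(\lambda_1\bar s_w))$. Here the denominator is at least $1$, $\|\bar s_w\|\le C$, and $\Psi:L^2(\omega)\to\mathbb H$ has norm at most $4$. Lemma 2.1 for the kernels (3.4) gives $\|\bar s_{uv}-\bar s_v\|\le C\rho^{|v|}$. This proves (iii).

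*Step 4: normalization.* Let $\bar{\mathsf T}=\int\mathsf T_y\,\nu(dy)$, a matrix with positive entries. For $a\in V$ we have $\int\mu(\hat T_ya)\nu(dy)=\mu(a)$. With (3.3) and (3.5), this gives
$$2\omega\big(\lambda_1\,\bar{\mathsf T}^j\mathsf T_ws_0\big)=\mu(\hat T_w1)\qquad(j\ge0).$$
Taking $w$ empty shows that the Perron root of $\bar{\mathsf T}$ is $1$, since $\lambda_1$ and $s_0$ are positive. Hence $\psi=\lim_j(\bar{\mathsf T}^*)^j\lambda_1$ exists and is positive. It satisfies
$$\bar{\mathsf T}^*\psi=\psi,\qquad 2\omega(\psi\,\mathsf T_ws_0)=\mu(\hat T_w1).$$
By (3.4), any two values of $\psi$ have ratio at most $4\kappa^2$. Its mean under the probability $2s_0\omega$ is $1$, so $\psi\ge1/(4\kappa^2)$. Now set
$$\hat\mu_i=2\omega_i\psi_is_0(i),\qquad M(y)_{ij}=\mathsf m_y(i,j)\,\omega_j\frac{\psi_j}{\psi_i},\qquad\phi_i=\frac{\Psi1_{\{i\}}}{2\omega_i\psi_i},\qquad\hat f=\frac{\lambda_f}\psi .$$
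This is a Markov scheme, and $(\hat\mu M(w))_i=2\omega_i\psi_i(\mathsf T_ws_0)(i)$. Statements (i) and (ii) follow from (3.3) and (3.5). □

## 4 Error bounds for the filter density

Put $\bar\rho=(1+\rho)/2$.

**Theorem 4.1** *Assume **H1** and **H2**, and let $\eta\in(0,1]$. For every subspace $W\subset\mathbb H$ of finite dimension $r$, there are a Markov scheme of size at most $(1+\eta)r+C_\eta$ and functions $\phi_i\in\mathbb H$ such that, for every observation sequence and every $n$,*
$$\Big\|a_n-\sum_i\hat\Pi_n(i)\phi_i\Big\|\le\operatorname{dist}(a_n,W)+\eta(1-\bar\rho)\sum_{k=1}^{n-1}\bar\rho^{\,n-1-k}\operatorname{dist}(a_k,W).$$

**Proof.** Take a $\delta$-quantization with $K(\delta)$ cells, where $\delta\le\delta_0$ is fixed below. Apply Theorem 3.1 to $V=W+V_0$. The estimate is then $\hat a_n$, and $\hat a_0=a_0$.

For $k\ge1$ put $\tilde a_k=\Phi_{y_k}(\hat a_{k-1})$, so that $\hat a_k=\tilde a_k-\mathrm Q\tilde a_k$. Let $t_k=\|\tilde a_k-a_k\|$ and $q_k=\operatorname{dist}(a_k,W)$. Since $\tilde a_1=a_1$,
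$$\tilde a_n-a_n=\sum_{k=1}^{n-1}\big(\Phi_{y_{k+1}\cdots y_n}(\hat a_k)-\Phi_{y_{k+1}\cdots y_n}(\tilde a_k)\big).$$
By Lemma 2.1 and (2.4), the $k$-th term has norm at most $\gamma\rho^{n-k}\|\mathrm Q\tilde a_k\|$, with $\gamma=C\delta$. Also $\|\mathrm Q\tilde a_k\|\le q_k+t_k$. Thus
$$t_n\le\Sigma_n:=\gamma\sum_{k=1}^{n-1}\rho^{n-k}(q_k+t_k).$$
Choose $\delta$ so that $\gamma\le\eta(1-\bar\rho)$. Then $\Sigma_1=0$ and
$$\Sigma_{n+1}\le\rho(1+\gamma)\Sigma_n+\gamma q_n\le\bar\rho\,\Sigma_n+\gamma q_n .$$
Hence $t_n\le\gamma\sum_{k=1}^{n-1}\bar\rho^{\,n-1-k}q_k$. Finally, $\|a_n-\hat a_n\|\le\|\mathrm Qa_n\|+\|\mathrm P_V(a_n-\tilde a_n)\|\le q_n+t_n$. □

Define the optimal error
$$e_N=\inf\ \sup_{n\ge0}\Big(\mathbb E\big\|a_n-\textstyle\sum_i\hat\Pi_n(i)\phi_i\big\|^2\Big)^{1/2},$$
where the infimum is over Markov schemes of size at most $N$ and functions $\phi_i\in\mathbb H$.

**Corollary 4.1** *Under **H1** and **H2**, $d_N\le e_N$ for all $N$, and*
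$$e_N\le(1+\eta)\,d_r\qquad\text{whenever }N\ge(1+\eta)r+C_\eta .$$
*If $(d_N)$ is regularly varying, then $e_N/d_N\to1$.*

**Proof.** For any subspace $W$ we have $\mathbb E\operatorname{dist}(a_n,W)^2=\|A_n(\mathrm{Id}-\mathrm P_W)\|_{HS}^2$. Taking for $W$ the span of the $\phi_i$ gives $e_N\ge\tau_N(A_n)$, which tends to $d_N$.

Conversely, let $W$ be spanned by $r$ leading eigenvectors of $A^*A$. By (2.3), $\mathbb E\operatorname{dist}(a_n,W)^2\le d_r^2$ for every $n$. Theorem 4.1 and Minkowski's inequality give the upper bound.

If $d_N$ varies regularly with index $-\alpha$, we obtain $\limsup e_N/d_N\le(1+\eta)^{1+\alpha}$ for every $\eta$. □

**Remark 4.1** The lower bound $d_N$ holds for every method, linear or not, whose output lies in a fixed space of dimension $N$. The corollary also holds, by the same proof, for the worst case error over all observation sequences. One then replaces $d_N$ by the Kolmogorov width of the set of all $a_w$.

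## 5 Error bounds for the likelihood and for test functions

### 5.1 Convergence results

The likelihood, or a single conditional expectation, can be much easier to approximate than the whole density. For a Markov scheme, put
$$\mathrm{KL}_n=\mathbb E_n\log\big(\ell(v)/\hat\ell(v)\big).$$
Let $N(\varepsilon)$ be the least size of a Markov scheme with $\liminf_n\mathrm{KL}_n/n\le\varepsilon^2$. Let $r(\varepsilon)$ be the least $r$ with $h_r\le\varepsilon$.

**Theorem 5.1** *Assume **H1** and **H2**, and let $\eta\in(0,1]$. For $\varepsilon\le\varepsilon_0(\kappa,\eta)$,*
$$\frac{r\big(C\varepsilon\log(1/\varepsilon)\big)}{C\log(1/\varepsilon)}\ \le\ N(\varepsilon)\ \le\ C_\eta\,r(\varepsilon^{1+\eta})\log(1/\varepsilon).$$
*The upper bound is achieved by a scheme with $\mathrm{KL}_n\le n\varepsilon^2$ for every $n$. In particular, for $\alpha>0$, the best relative entropy rate with $N$ states is $N^{-2\alpha+o(1)}$ if and only if $h_N=N^{-\alpha+o(1)}$.*

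The scheme has positive entries, so starting it from its stationary law leaves the rate unchanged. The theorem therefore applies to the problem of [4].

For $\varepsilon\in(0,1/2]$ put $L=\lceil\log\varepsilon/\log\rho\rceil$. Then $\rho\varepsilon\le\rho^L\le\varepsilon$ and $2\le L\le C\log(1/\varepsilon)$.

**Theorem 5.2** *Assume **H1** and **H2**. Let $\eta\in(0,1]$, $\varepsilon\in(0,1/2]$ and $\|f\|_\infty\le1$. Suppose that a linear scheme of size $r$ satisfies*
$$\mathbb E\Big|\frac{\tilde\pi_n\varphi-\pi_n\varphi}{\pi_n1}\Big|^2\le\varepsilon^2\qquad\text{for }\varphi\in\{1,f\}\text{ and }L\le n\le2L.$$
*Then there are a Markov scheme of size at most $C_\eta r\log(1/\varepsilon)$ and a vector $\hat f$ with $\|\hat f\|_\infty\le8\kappa^2$ such that*
$$\sup_{n\ge0}\big(\mathbb E|\Pi_nf-\hat\Pi_n\hat f|^2\big)^{1/2}\le C\varepsilon^{1-\eta}.$$

### 5.2 Upper bounds

Both upper bounds come from the next lemma. The discarded part of the filter is now small only when tested against future observations. So $V$ must be chosen in such a way that repeated projections preserve this smallness.

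**Lemma 5.1** *Let $\eta,\varepsilon,f$ be as in Theorem 5.2, and let $\Gamma,r\ge1$. Suppose that $W\subset L^2_-$ has dimension at most $r$ and*
$$\mathbb E_k\operatorname{dist}(A\bar T_v^*\varphi,W)^2\le\Gamma^2\varepsilon^2\qquad\text{for }0\le k\le L,\ \varphi\in\{1,f\}.\tag{5.1}$$
*Then a scheme given by Theorem 3.1, of size at most $C_\eta r\log(1/\varepsilon)$, satisfies for all $n$*
$$\mathbb E|\Pi_nf-\hat\Pi_n\hat f|^2\le C\Gamma^2\varepsilon^{2-2\eta},\qquad\mathrm{KL}_n\le Cn\,\Gamma^2\varepsilon^{2-2\eta}.$$

**Proof.** Take a $\delta$-quantization with $K=K(\delta)$ cells, where $\delta\le\delta_0(\kappa,1)$ is fixed in Step 3.

*Step 1: choice of $V$.* Put
$$\mathcal A=A^*A+\varepsilon^2\mathrm{Id},\qquad\mathcal S=A^*(\mathrm{Id}-\mathrm P_W)A+\varepsilon^2\mathrm{Id}.$$
The spectrum of $\mathcal S$ lies in $[\varepsilon^2,2]$. Let $p_j$ be its spectral projection for the interval $[2^j\varepsilon^2,2^{j+1}\varepsilon^2)$. At most $C\log(1/\varepsilon)$ of these projections are nonzero. Define
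$$V=\bigoplus_jp_j(V_0+A^*W).$$
Then $V\supset V_0+A^*W$ and $\dim V\le C(r+K)\log(1/\varepsilon)$. Theorem 3.1, with its parameter equal to $1$, gives a scheme of the required size.

The operator $\mathcal S'=\sum_j2^j\varepsilon^2p_j$ commutes with $\mathrm Q$, and $\mathcal S'\le\mathcal S\le2\mathcal S'$. Since $\mathrm QA^*\mathrm P_W=0$,
$$\mathrm Q\mathcal A\mathrm Q=\mathrm Q\mathcal S\mathrm Q\le2\mathrm Q\mathcal S'\mathrm Q\le2\mathcal S'\le2\mathcal S\le2\mathcal A.\tag{5.2}$$

*Step 2: propagation of second moments.* By (2.1), $\bar T_va_u=\langle a_u,b_v\rangle a_{uv}$. Integrating over words $u$ of length $n$ and $v$ of length $k$, and using (2.3), we get
$$\mathbb E_k[\bar T_vA_n^*A_n\bar T_v^*]=\int\langle a_u,b_v\rangle\,a_{uv}\otimes a_{uv}\ \ell(uv)\,d\nu^{\otimes(n+k)}\le\kappa^2A^*A .$$
Let $n\to\infty$ and use $\|\bar T_v\|\le\kappa^4$. For every $k$ this gives
$$\mathbb E_k[\bar T_v\mathcal A\bar T_v^*]\le\kappa^8\mathcal A.\tag{5.3}$$

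*Step 3: words of length $n\le L$.* Put $\Delta_w\varphi=\langle\hat T_w1-T_w1,\varphi\rangle/\ell(w)$, and expand each projection as $\mathrm P_V=\mathrm{Id}-\mathrm Q$. For a set $J\subset\{1,\dots,n\}$ with $j\ge1$ elements, cut $w$ after each position of $J$. This gives $w=w_1\cdots w_{j+1}$, where only the last block can be empty. Then $\Delta_w\varphi=\sum_{J\ne\emptyset}(-1)^{|J|}\chi_J\Theta_J$, with
$$\chi_J=\frac{\prod_i\ell(w_i)}{\ell(w)}\le\kappa^{2j},\qquad\Theta_J=\big\langle\mathrm Q\bar T_{w_j}\cdots\mathrm Q\bar T_{w_1}1,\ \bar T_{w_{j+1}}^*\varphi\big\rangle .$$
Let $\mathbb E^J$ be the expectation under which the blocks are independent, with densities $\ell(w_i)$. Then
$$\mathbb E_n[\chi_J^2\Theta_J^2]=\mathbb E^J[\chi_J\Theta_J^2]\le\kappa^{2j}\,\mathbb E^J\Theta_J^2 .$$

We bound $\Theta_J$ in two ways. First, $1\otimes1\le\mathcal A$. Applying (5.3) and (5.2) in turn, the second moment operator of $\mathrm Q\bar T_{w_j}\cdots\mathrm Q\bar T_{w_1}1$ under $\mathbb E^J$ is at most $(2\kappa^8)^j\mathcal S$. With $k=|w_{j+1}|$, assumption (5.1) gives
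$$\mathbb E^J\Theta_J^2\le(2\kappa^8)^j\,\mathbb E_k\langle\mathcal S\bar T_v^*\varphi,\bar T_v^*\varphi\rangle\le(2\kappa^8)^j(\Gamma^2+\kappa^8)\varepsilon^2 .$$
Second, (2.1) and (2.4) give $\|\mathrm Q\bar T_v\|\le C\delta$ for nonempty $v$. So $|\Theta_J|\le(C\delta)^j$.

The $L^2$ norm of $\chi_J\Theta_J$ is therefore at most
$$C^j\min(\Gamma\varepsilon,\delta^j)\le\Gamma\varepsilon^{1-\eta/2}(C\delta^{\eta/2})^j .$$
Fix $\delta=\delta(\kappa,\eta)$ so that $1+C\delta^{\eta/2}\le\rho^{-\eta/2}$. Summing over $J$ yields
$$\big(\mathbb E|\Delta_n\varphi|^2\big)^{1/2}\le\Gamma\varepsilon^{1-\eta/2}\rho^{-L\eta/2}\le2\Gamma\varepsilon^{1-\eta}\qquad(n\le L).\tag{5.4}$$

*Step 4: all dates.* Consider the predictive densities
$$q(y|u)=\frac{\ell(uy)}{\ell(u)}=\mu(T_ya_u),\qquad \hat q(y|u)=\frac{\hat\ell(uy)}{\hat\ell(u)}=\mu(T_y\hat a_u).$$
Both lie in $[1/(2\kappa),2\kappa]$, by (2.2) and Lemma 2.2. Direct computation gives
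$$\langle\hat a_w-a_w,f\rangle=\Delta_wf-\langle\hat a_w,f\rangle\Delta_w1,\qquad\hat q(y|u)-q(y|u)=q(y|u)\Delta_{uy}1-\hat q(y|u)\Delta_u1 .$$
By (5.4), both differences have root mean square at most $C\Gamma\varepsilon^{1-\eta}$ when $w$ and $uy$ have length at most $L$.

For longer words, keep only the last $L$ letters. By Lemma 2.1 and Theorem 3.1(iii), this changes both differences by at most $C\rho^{L-1}\le C\varepsilon$. Stationarity then gives the same bounds at all dates. This proves the first claim. The second follows from the chain rule for relative entropy and
$$\int q\log\frac q{\hat q}\,d\nu\le\int\frac{(q-\hat q)^2}{\hat q}\,d\nu\le2\kappa^2\int(q-\hat q)^2q\,d\nu.\qquad\square$$

**Proof of the upper bound in Theorem 5.1.** Let $\varepsilon'=\varepsilon^{1+\eta}$, and let $W$ be spanned by $r(\varepsilon')$ leading left singular vectors of $AB^*$. Since $B_k$ is $B$ followed by an orthogonal projection,
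$$\mathbb E_k\operatorname{dist}(Ab_v,W)^2=\|(\mathrm{Id}-\mathrm P_W)AB_k^*\|_{HS}^2\le\|(\mathrm{Id}-\mathrm P_W)AB^*\|^2_{HS}\le\varepsilon'^2 .$$
Apply Lemma 5.1 with $f=1$, $\Gamma=1$, accuracy $\varepsilon'$ and exponent $\eta/(2+2\eta)$. We get $\mathrm{KL}_n\le Cn\varepsilon^{2+\eta}$, which is at most $n\varepsilon^2$ for small $\varepsilon$. □

**Proof of Theorem 5.2.** Regard a word $u$ of length $L$ as the value of $(Y_{1-L},\dots,Y_0)$. Let $W_0$ be the span of the $r$ coordinates of
$$u\mapsto\tilde\mu M_1(u_1)\cdots M_L(u_L)/\ell(u),$$
and let $W=W_0\cap L^2_-$. Fix $v$ of length $k\le L$. The function $u\mapsto\tilde\pi_{uv}\varphi/(\ell(u)\ell(v))$ belongs to $W_0$, while $A_L\bar T_v^*\varphi$ is the function $u\mapsto\pi_{uv}\varphi/(\ell(u)\ell(v))$. By (2.1) and the assumption,
$$\int\frac{|\tilde\pi_{uv}\varphi-\pi_{uv}\varphi|^2}{\ell(u)\ell(v)}\,d\nu^{\otimes(L+k)}\le\kappa^2\varepsilon^2 .$$
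So the first function lies in $W$ for almost every $v$, and $\mathbb E_k\operatorname{dist}(A_L\bar T^*_v\varphi,W)^2\le\kappa^2\varepsilon^2$. Since $\|A-A_L\|\le C\varepsilon$, condition (5.1) holds with $\Gamma=C$. Lemma 5.1 concludes. □

### 5.3 Lower bound

Relative entropy controls large errors only in $L^1$, whereas singular values measure errors in $L^2$. The next lemma passes from one to the other by robust regression with a Huber type loss.

**Lemma 5.2** *On a product of two probability spaces, let $H(u,v)=\langle a_u,b_v\rangle$ with $\|a_u\|,\|b_v\|\le\kappa$. Let $\hat H(u,v)=\sum_{i\le N}\alpha_i(u)\psi_i(v)$ with bounded $\alpha_i$. Suppose that $\Xi=H-\hat H$ satisfies $\iint\min(\Xi^2,|\Xi|)\le\tau$. Then for every integer $J\ge1$ there is a kernel $H'$ of rank at most $NJ$ with*
$$\iint(H-H')^2\le C(J\tau+2^{-J}).$$

**Proof.** Let $\mathcal U$ be a set of values of $u$, with measure $|\mathcal U|>0$. Keep a subfamily of the $\alpha_i$ which is a basis of their span in $L^1(\mathcal U)$. Choose $\vartheta_i\in\mathbb H$ minimizing
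$$\int_{\mathcal U}\big(\kappa^2+\|z_u\|^2\big)^{1/2}du,\qquad z_u=a_u-\sum_i\alpha_i(u)\vartheta_i .$$
A minimizer exists because the functional is convex, continuous and coercive.

Put $t(u)=\kappa(\kappa^2+\|z_u\|^2)^{-1/2}\in(0,1]$. Comparison with $\vartheta=0$ gives $\int_{\mathcal U}(1/t-1)\le(\sqrt2-1)|\mathcal U|$. Hence $t\ge1/2$ on a set $\mathcal U'\subset\mathcal U$ of measure at least $|\mathcal U|/2$.

The first order condition reads $\int_{\mathcal U}t(u)\alpha_i(u)z_u\,du=0$ for each $i$. Put $R(u,v)=\langle z_u,b_v\rangle$. This function is bounded, and $|tR|\le\kappa^2$. For each $v$, the function $R(\cdot,v)-\Xi(\cdot,v)$ lies in the span of the $\alpha_i$. Integrating over $u\in\mathcal U$ and all $v$, we get
$$\iint tR^2=\iint tR\,\Xi\le\frac12\iint tR^2+\frac12\iint_{|\Xi|\le1}\Xi^2+\kappa^2\iint_{|\Xi|>1}|\Xi| .$$
So $\iint tR^2\le C\tau$. On $\mathcal U'$, the kernel $\sum_i\alpha_i(u)\langle\vartheta_i,b_v\rangle$ has rank at most $N$ and approximates $H$ with squared error at most $C\tau$.

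Start with the whole space, and repeat the construction on what remains, $J$ times in all. The last remainder has measure at most $2^{-J}$, and we set $H'=0$ there. □

**Proof of the lower bound in Theorem 5.1.** Take a scheme of size $N$ with $\liminf_n\mathrm{KL}_n/n\le\varepsilon^2$. The sequence $\mathrm{KL}_n$ is nondecreasing. It is therefore finite, and some $n\ge L$ satisfies $\mathrm{KL}_{n+L}-\mathrm{KL}_n\le2L\varepsilon^2$.

Give words $u,v$ of lengths $n,L$ the product law with density $\ell(u)\ell(v)$, and put
$$H(u,v)=\langle a_u,b_v\rangle,\qquad\hat H(u,v)=\frac{\hat\ell(uv)}{\hat\ell(u)\ell(v)}=\sum_{i\le N}\hat\Pi_u(i)\frac{(M(v)\mathbf 1)_i}{\ell(v)} .$$
Both are probability densities for this law, and
$$\iint(\sqrt H-\sqrt{\hat H})^2\le\iint H\log(H/\hat H)=\mathrm{KL}_{n+L}-\mathrm{KL}_n\le2L\varepsilon^2 .$$
Since $(\sqrt H+\sqrt{\hat H})^2\le4\kappa^2+2|H-\hat H|$, Lemma 5.2 applies with $\tau=CL\varepsilon^2$. Take $J=\lceil2\log_2(1/\varepsilon)\rceil$.

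Now $H$ is the kernel of $A_nB_L^*$, and $\|AB^*-A_nB_L^*\|_{HS}\le C\varepsilon$ by (2.3). Hence $h_{NJ}\le C\varepsilon\log(1/\varepsilon)$, which is the lower bound. The statement on exponents follows from the two bounds by letting $\eta\to0$. □

### 5.4 The case of finite rank

**Theorem 5.3** *Assume **H1** and **H2**, and suppose that the Hankel matrix $(\ell(uv))_{u,v}$, indexed by all words, has finite rank $r$.*

*(i) For $\eta\in(0,1]$, there is a Markov scheme of size at most $(1+\eta)r+C_\eta$ with $\hat\ell=\ell$.*

*(ii) If $\mathcal Y$ is finite, there is one of size at most $C(\kappa,|\mathcal Y|)\,r$. This constant does not depend on $E$ or on $K(\cdot)$.*

**Proof.** (i) Let $\mathcal R$ be the closed span of the $T_w1$, and let
$$\mathcal N=\{a\in\mathcal R:\mu(T_va)=0\text{ for all words }v\}.$$
Both spaces are invariant under every $T_y$, and $\dim(\mathcal R\ominus\mathcal N)=r$. Take a $\delta_0$-quantization with $K=K(\delta_0)$ cells, and put
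$$V=(\mathcal R\ominus\mathcal N)\oplus\mathrm P_{\mathcal N}V_0\oplus\mathrm P_{\mathcal R^\perp}V_0 .$$
Then $V\supset V_0$, $\dim V\le r+2K$ and $\mathrm Q\mathcal R\subset\mathcal N$. By induction $\hat T_w1-T_w1\in\mathcal N$, so $\mu(\hat T_w1)=\ell(w)$. Theorem 3.1 gives the scheme.

(ii) Group the observations in pairs. The operators $T=T_{y'}T_y$ satisfy **H1** with constant $\kappa^2$, and the Hankel rank of the paired process is at most $r$. Each $T$ is a product of two operators of Hilbert–Schmidt norm at most $\kappa$, so its trace norm is at most $\kappa^2$.

Fix $t>0$. Dropping the singular values below $t$ changes $T$ by at most $\kappa\sqrt t$ in Hilbert–Schmidt norm. At most $\kappa^2/t$ singular values remain, and their left and right singular functions are bounded by $\kappa^2/t$. Partition $E$ so that these functions, for all pairs $yy'$, oscillate by at most $t$ on each cell. This is a $(\kappa\sqrt t+2\kappa^2t)$-quantization of the paired model. Its number of cells is bounded in terms of $t$, $\kappa$ and $|\mathcal Y|$.

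By (i), the paired process has an exact realization on a set $S$ of at most $2r+C(\kappa,|\mathcal Y|)$ states. To emit letters one at a time, use the states $S\sqcup(S\times\mathcal Y)$. From $i$, draw the pair $yy'$ and the next state $j$, emit $y$, and move to $(j,y')$. From $(j,y')$, emit $y'$ and move to $j$. □

**Remark 5.1** Pairing does not change the Hankel operator. So for finite $\mathcal Y$, the same argument gives the upper bound on $N(\varepsilon)$ in Theorem 5.1 with a constant depending only on $\kappa$, $\eta$ and $|\mathcal Y|$. It then applies to the reduction of finite models, uniformly in their number of states.

## 6 Illustrations

### 6.1 Smooth models on a cube

Let $E=[0,1]^d$ and $\beta>0$. We write $\mathcal C^\beta$ for the Hölder class, so that $\mathcal C^2$ here means a Lipschitz first derivative. Constants may now depend on the whole model.

**Corollary 6.1** *Suppose that the transition density $p(x,x')$ of the signal, and the likelihood $g(x,y)$ with respect to $\nu$, are bounded above and below by positive constants. Suppose that $p\in\mathcal C^\beta$ and that the $g(\cdot,y)$ are uniformly bounded in $\mathcal C^\beta$. Let $\alpha<1+3\beta/d$ and let $f$ be bounded and measurable. Then there are Markov schemes of size at most $N$ with*
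$$\sup_n\big(\mathbb E|\Pi_nf-\hat\Pi_n\hat f|^2\big)^{1/2}=O(N^{-\alpha}),\qquad\sup_n\mathrm{KL}_n/n=O(N^{-2\alpha}).$$

**Proof.** We may assume $\|f\|_\infty\le1$. The stationary density is positive and belongs to $\mathcal C^\beta$, so we may take $p$ with respect to $\mu$. Example 2.1(b) applies. Let $\mathbf P$ be the transition operator, and let $\varphi\in\{1,f\}$.

For $v=yv'$ of length $k\ge1$, we have
$$\bar T_v^*\varphi=\mathbf Pc_v,\qquad c_v=g(\cdot,y)\,T_{v'}^*\varphi/\ell(v).$$
The functions $c_v$ are uniformly bounded. For $k\ge2$ they are uniformly bounded in $\mathcal C^\beta$, since $\bar T^*_{v'}\varphi=\mathbf Pc_{v'}$. For $k=1$ they equal $\varphi$ times functions which are uniformly bounded in $\mathcal C^\beta$. The densities $a_w$ are also uniformly bounded in $\mathcal C^\beta$.

Define $G_k\psi=\mathbb E_k[\psi(v)c_v]$. Piecewise polynomial approximation shows that each of $A$, $\mathbf P$ and $G_k$ satisfies $\tau_j\le Cj^{-\beta/d}$, uniformly in $k$. Their singular values thus satisfy $\sigma_j\le Cj^{-1/2-\beta/d}$. Since $\sigma_{3j}(A\mathbf PG_k)\le\sigma_j(A)\sigma_j(\mathbf P)\sigma_j(G_k)$, we get
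$$\tau_j(A\mathbf PG_k)\le Cj^{-1-3\beta/d}.$$
For $k\ge1$, the left side of (5.1) equals $\|(\mathrm{Id}-\mathrm P_W)A\mathbf PG_k\|_{HS}^2$. Let $W$ be spanned by $A1$, $Af$ and the leading left singular vectors of these $2L$ operators. Then (5.1) holds with $\Gamma=1$ and $\dim W\le CL\,\varepsilon^{-1/(1+3\beta/d)}$. Apply Lemma 5.1 with $\eta$ small. □

For $\beta=2$, the regularity of the likelihood in [22], the exponent is $1+6/d$, against $2/d$ there. The schemes of [22], however, need no mixing and evaluate only the likelihood and its gradient on a grid.

**Remark 6.1** The exponent of the relative entropy rate cannot be improved on this class. On the torus, take $p(x,x')=\gamma(x'-x)$ and $g(x,y)=\gamma(y-x)$. Let $\gamma$ be even with mean one and Fourier coefficients $\pm c|k|^{-d/2-\beta'}$ for $k\ne0$, where $\beta'>\beta$. For suitable signs and small $c$, the function $\gamma$ is positive and belongs to $\mathcal C^\beta$, by the Salem–Zygmund bound for random trigonometric polynomials [11].

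The map $\psi\mapsto\mathbb E[\psi(Y_1)\mid Y_0]$ is a compression of $AB^*$, and it is the convolution by $\gamma*\gamma*\gamma$. Hence $h_r\ge c'r^{-1-3\beta'/d}$, and the lower bound of Theorem 5.1 applies.

### 6.2 The role of mixing

Theorem 4.1 fails for general uniformly ergodic signals, as shown by a variant of a classical example [5]. Let the signal live on the circle. With probability $1/2$ it is rotated by an angle $\vartheta\notin\pi\mathbb Q$ and emits $0$. Otherwise it is redrawn from the density $1+\cos x$ and emits $1$.

All filters lie in a space of dimension three. After the word $10^j$, the filter has density $1+\cos(x-j\vartheta)$ with respect to the uniform law. This sequence has infinitely many limit points.

For a nonnegative matrix $M$, along suitable residue classes of $j$, each entry of $M^j$ is eventually zero or equivalent to $cj^a\lambda^j$ with $c,\lambda>0$ [6]. So for any Markov scheme, $\hat\Pi_{10^j}$ has finitely many limit points. No Markov scheme reproduces this filter exactly.
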